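# Certifying Adaptive Value with Optimal Budget Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper bound on adaptive performance helps an audit only when it is near the truth. The affinity-and-matching certificate of Anonymous (2027) has no such guarantee: with $n$ hypotheses, approaching the value it reports can take $\Omega(n)$ times the stated budget. We replace it with one polynomial-size second-order cone program built from the same pairwise affinities. The new certificate is sound and never weaker. For every prior, normalized utility, cost vector, and memoryless channel, some policy comes within $\varepsilon$ of its value using $4\varepsilon^{-2}\log n$ times the budget. A variant does the same for pre-committed policies, giving two-sided bounds on the value of feedback. We then determine what larger subproblems can add. Among all certificates that see the channels only through their restrictions to $k$ hypotheses, the optimal budget factor is $\Theta(\varepsilon^{-2}\log(n/k))$, for $\varepsilon$ down to a fixed inverse power of $n/k$. Our pairwise program is therefore worst-case optimal up to a constant, even against certificates that solve every subproblem of size $n^{0.99}$ exactly.

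## 1 Introduction

Suppose that one of 1,000 equally suspect links has failed, each diagnostic call tests one link, and ten calls are allowed. The best policy names the failed link with probability 0.011. An auditor would like to certify a limit of this kind from the tool specification, without searching over decision trees.

The main theorem of *Certifying the Information Value of Adaptive Tool Use* (Anonymous, 2027, Theorem 3) offers a general method. It bounds the regret of each pair of hypotheses and combines those bounds through a fractional matching. In our example it returns the trivial bound 1, because any given pair can be separated in one call. The method lets every pair spend the whole budget, whereas a policy has to divide one budget among all pairs.

We make the pairs share the budget. Our program assigns each hypothesis an action distribution and a vector of expected query counts. Two hypotheses may receive different action distributions only to the extent that both pay for queries that separate them. In the example, the program certifies accuracy below 0.043. Our contributions are:

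- We give a convex certificate that uses the same data and assumptions as the matching certificate and is at least as tight on every instance.
- We prove that its value is nearly attainable with a logarithmically larger budget. The matching certificate can require a linear factor.
- We bound the pre-committed value in the same way, so that a positive value of feedback can be certified under arbitrary memoryless noise.
- We determine, up to constants, the best guarantee available from subproblems of $k$ hypotheses. The lower bound needs no computational assumption.

## 2 Related Work

The closest convex programs come from noiseless query complexity. The minimax classical adversary bound gives each input a vector of query weights and requires inputs with different outputs to share weight on coordinates where they differ (Laplante & Magniez, 2004; Ambainis et al., 2017, Lemma 7). Our main constraint extends this idea to noisy responses and randomized actions. Aaronson & Ben-David (2016, Theorem 10) turn randomized certificates into an algorithm at a cost logarithmic in the domain size. Their argument is a noiseless antecedent of our rounding theorem.

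The decision-estimation coefficient characterizes minimax interactive learning up to a logarithm of the model-class size (Foster et al., 2021), and the interactive Fano method unifies it with classical lower bounds (Chen et al., 2024). A logarithmic gap between upper and lower bounds is thus familiar. Those bounds optimize over reference models or algorithms, whereas ours is an explicit polynomial-size program for a given Bayes problem. That literature uses Hellinger subadditivity with constant 7 (Jayram, 2009; Foster et al., 2024, Lemma D.2). We prove a harmonic-mean version that charges only shared queries and implies constant 4 in the present model.

Greedy methods for noisy testing have guarantees that depend on a separation parameter of the channels (Chen et al., 2015; Gan et al., 2021). Our guarantee has no such parameter. The rounding borrows posterior sampling and entropy accounting from Russo & Van Roy (2016), and its stopping argument resembles correlation rounding (Barak et al., 2011). The hierarchy in Section 5 follows the local-consistency principle of Sherali & Adams (1990).

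## 3 Certificates and Budget Overhead

We use the model of Anonymous (2027). A specification has a set $H$ of $n\ge2$ hypotheses, a prior $p$, finite action and query sets $\mathcal Y$ and $\mathcal Q$, and a utility $u(a,h)$. Query $q$ costs $c_q>0$ and draws a response from a finite channel $W_q(\cdot\mid h)$, independently on each use given $h$.

The value $V_{\rm ad}(C)$ is the best expected utility of an adaptive policy that spends at most $C>0$ on every path. Randomization, stopping, and repetition are allowed. The value $V_{\rm na}(C)$ restricts the policy to choose all queries before seeing any response. Their difference is $G_{\rm info}(C)$.

Write $u_h^\star=\max_a u(a,h)$, $V^\star=\sum_hp_hu_h^\star$, and $r(a,h)=u_h^\star-u(a,h)$. We rescale utilities so that $0\le r\le1$. Logarithms are natural, and $\operatorname{Ent}(p)\le\log n$ is the Shannon entropy.

**Definition 1 (Overhead).** A *certificate* assigns to each specification and budget a number $U(C)\ge V_{\rm ad}(C)$. It has *error $\varepsilon$ at overhead $K$* if $U(C)\le V_{\rm ad}(KC)+\varepsilon$ for every budget and every specification with $n$ hypotheses.

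**The matching certificate.** Define the affinities and their budgeted floors by

$$\rho_q^{ij}=\sum_z\sqrt{W_q(z\mid i)W_q(z\mid j)},\qquad \beta_{ij}(C)=\min_{\sum_tc_{q_t}\le C}\ \prod_t\rho_{q_t}^{ij}.$$

Let $\delta_{ij}=\min_a[r(a,i)+r(a,j)]$, and let $\omega_{ij}$ be the smaller root of $\omega(p_i+p_j-\omega)=p_ip_j\beta_{ij}(C)^2$. Let $L^\star$ be the maximum weight of a fractional matching on $H$ with edge weights $\delta_{ij}\omega_{ij}$. The theorem we improve states that $V_{\rm ad}(C)\le V^\star-L^\star$.

## 4 A Shared-Budget Certificate

Let $m(s,t)=2st/(s+t)$ be the harmonic mean, with $m(0,0)=0$. The triangular discrimination between two distributions is

$$\Delta(P,P')=1-\sum_am(P_a,P'_a)=\frac12\sum_a\frac{(P_a-P'_a)^2}{P_a+P'_a}.$$

For each $i\in H$, our variables are a distribution $P_i$ on $\mathcal Y$ and nonnegative numbers $(x_{iq})_{q\in\mathcal Q}$. Define $U_{\rm ad}(C)$ as the maximum of $\sum_{i,a}p_iP_{ia}u(a,i)$ subject to the following constraints for all $i,j$:

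$$\sum_qc_qx_{iq}\le C,\tag{1}$$

$$\Delta(P_i,P_j)\le\sum_q\big(1-(\rho_q^{ij})^2\big)\,m(x_{iq},x_{jq}),\tag{2}$$

$$\sum_a\sqrt{P_{ia}P_{ja}}\ge\beta_{ij}(C).\tag{3}$$

Define $U_{\rm na}(C)$ by also requiring that $x_{iq}$ not depend on $i$.

**Theorem 2 (Shared-budget certificate).** *For every specification, every $s\in\{\mathrm{ad},\mathrm{na}\}$, and all $C,K>0$:*

1. *(Soundness) $V_s(C)\le U_s(C)$.*
2. *(Dominance) $U_s(C)\le V^\star-L^\star$.*
3. *(Attainability)*
$$U_s(C)\le V_s(KC)+2\sqrt{\operatorname{Ent}(p)/K}.\tag{4}$$

*With $\eta=4\operatorname{Ent}(p)/K$ and $L=V^\star-U_s(C)$, the error term in (4) may also be replaced by $2\sqrt{\eta L}+2\eta$.*

Parts 1 and 3 place $V_s(C)$ between $U_s(C/K)-2\sqrt{\operatorname{Ent}(p)/K}$ and $U_s(C)$. Subtracting these intervals gives the next result.

**Corollary 3 (Two-sided gap certificate).** *With $\varepsilon=2\sqrt{\operatorname{Ent}(p)/K}$,*

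$$U_{\rm ad}(C/K)-U_{\rm na}(C)-\varepsilon\ \le\ G_{\rm info}(C)\ \le\ U_{\rm ad}(C)-U_{\rm na}(C/K)+\varepsilon.$$

*The left side is positive whenever $V_{\rm ad}(C/K)>V_{\rm na}(KC)+2\varepsilon$.*

Appendix A proves the theorem. Soundness follows by tracking harmonic overlap down the policy tree. For attainability, we sample queries according to the posterior average of $x$ until a random deadline. We then draw a hypothesis $j$ from the posterior and act according to $P_j$.

**Relation to prior results.** Table 1 compares the guarantees. The improvement can also be large at an unchanged budget, as the example from the introduction shows.

*Table 1: Overhead needed for error $\varepsilon$. The last row holds for large $n/k$ and $(n/k)^{-1/5}\le\varepsilon\le1/20$.*

| certificate | channel data used | overhead |
|---|---|---|
| fractional matching (Anonymous, 2027) | pairwise affinities | $\Omega(n)$ at $\varepsilon=1/2$ |
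| its exact-pair tightening | two-hypothesis problems | $\Omega(n)$ at $\varepsilon=1/2$ |
| **Theorem 2** | pairwise affinities | at most $4\varepsilon^{-2}\log n$ |
| **best possible (Theorem 6)** | $k$-hypothesis problems | $\Theta(\varepsilon^{-2}\log(n/k))$ |

**Proposition 4 (Single-link tests).** *Take a uniform prior, exact-identification utility, and unit-cost queries asking whether $h=q$, for $q\in H$. For integers $1\le C<n$, the matching certificate and its exact-pair tightening both equal 1, whereas*

$$\frac{C+1}{n}=V_{\rm ad}(C)\le U_{\rm ad}(C)\le\frac{4C+3}{n+2}.$$

The proof is in Appendix C. Taking $C=1$ gives the first two rows of Table 1.

**Computation.** The inequalities $w\le\sqrt{st}$ and $w\le m(s,t)$ are second-order cone representable. The latter is the rotated cone $(s-t)^2\le(s+t)(s+t-2w)$ with both factors nonnegative. The program therefore needs $O(n^2(|\mathcal Y|+|\mathcal Q|))$ constant-size cones, regardless of the budget.

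Only dominance uses (3), whose floors are those already computed for the matching certificate. Omitting (3) removes the pseudo-polynomial floor computation and preserves parts 1 and 3. For finite precision, loosen (2) and (3) by $\zeta>0$. The program is then strictly feasible and can be solved to accuracy $\zeta$ in time polynomial in its encoding length and $\log(1/\zeta)$. It stays sound, and the attainability proof holds with $\eta+\zeta$ in place of $\eta$. Taking the minimum with $V^\star-L^\star$ retains dominance.

## 5 Can Larger Subproblems Help?

A natural next step is to examine triples or larger sets of hypotheses. We determine how much any such method can gain.

**Definition 5 (Local certificates).** Two channel families $W,W'$ are *$k$-equivalent* if, for every query $q$ and every $S\subseteq H$ with $|S|\le k$, their restrictions to $S$ are equivalent in the sense of Blackwell (1953). That is, each of $W_q,W'_q$ can be obtained from the other by a randomization that does not depend on $h\in S$. A certificate is *$k$-local* if replacing the channels by a $k$-equivalent family never changes its value.

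All certificates in the first three rows of Table 1 are 2-local. A local certificate may use the entire prior and utility, and unlimited computation.

For $2\le k\le n$, define $U^{(k)}(C)$ by maximizing $\sum_{i,a}p_iP_{ia}u(a,i)$ over $(P,x)$ with the following property. Every set $S$ of at most $k$ hypotheses has a budget-$C$ policy $\sigma_S$ whose action law and expected query counts under each $h\in S$ are $P_h$ and $x_h$. This certificate is $k$-local, because $\sigma_S$ can be transferred to an equivalent family by randomizing each response. The soundness proof of Theorem 2, applied to each pair, gives

$$V_{\rm ad}=U^{(n)}\le\cdots\le U^{(2)}\le U_{\rm ad}.$$

**Theorem 6 (Optimal local certification).** *Let $2\le k\le n$ and $N=n/k$.*

*(a) For every specification and all $C,K>0$,*

$$U^{(k)}(C)\le V_{\rm ad}\big((K+1)C\big)+25\sqrt{\frac{\log(3N)}K}.$$

*(b) There is an absolute constant $N_0$ such that the following holds whenever $N\ge N_0$ and $1\le K\le\sqrt N$. Some specification with $n$ hypotheses forces every $k$-local certificate to satisfy*

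$$U(1)\ge V_{\rm ad}(K)+\frac1{10}\min\left\{1,\sqrt{\frac{\log N}K}\right\}.$$

The proof is in Appendix B. In the range of (b), the best error at overhead $K$ is therefore $\Theta(\min\{1,\sqrt{\log(n/k)/K}\})$. Theorem 2 attains this order whenever $k\le n^{0.99}$. For fixed small error, sublogarithmic overhead is possible exactly when $k=n^{1-o(1)}$, and constant overhead exactly when $k=\Omega(n)$.

Efficient certificates that are not local face a computational obstacle at the same scale.

**Proposition 7 (Nonlocal certificates).** *Suppose a polynomial-time certificate has error $1/4$ at overhead $K(n)\ge1$, and let $d$ be an integer with $1\le d\le(\log_2n)/(2K(n))$. Given $n$ labeled uniform points in $\{0,1\}^n$, a polynomial-time test then distinguishes, with probability $1-o(1)$, uniformly random labels from an unknown parity of $d$ coordinates with independent 10% label noise.*

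Overhead $o(\log n)$ would thus detect noisy parities of unbounded size in polynomial time. The algorithms we know of for this problem take time $n^{\Omega(d)}$ for such $d$ (see Valiant, 2015). The proof is in Appendix C.

## 6 Limitations and Conclusion

Our attainability guarantee enlarges the budget and has additive error. It does not determine error exponents, and an audit at a particular budget can still be inconclusive. The optimality statements are worst-case, and the example behind Theorem 6(b) has a large response alphabet. We claim efficient computation for the cone programs only, and we report no experiments.

Within these limits, pairwise affinities determine both the adaptive and the pre-committed value up to a logarithmic change of budget. One convex program extracts this information, and subproblems of size $n^{0.99}$ cannot improve its worst-case guarantee by more than a constant.

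## A Proof of the Shared-Budget Certificate

**Step 1: a harmonic chain rule.** Extend the harmonic mean by $m(s_1,\dots,s_d)=d/\sum_ls_l^{-1}$, with value zero if any argument is zero. The identity

$$m(s_1,\dots,s_d)=d\min\Big\{\sum_l\alpha_l^2s_l:\ \sum_l\alpha_l=1\Big\}$$

shows that $m$ is homogeneous, concave, and superadditive. Hence $\Delta$ is jointly convex and cannot increase under a common randomization. Cauchy–Schwarz also gives $\mathrm{TV}\le\sqrt\Delta$ for total variation distance.

**Lemma 8.** *Let a finite-budget policy have action law $P_h$ and expected query counts $x_{hq}$ under $h$. For any hypotheses $h_1,\dots,h_d$, not necessarily distinct,*

$$1-\sum_am(P_{h_1a},\dots,P_{h_da})\le\sum_q\gamma_q\,m(x_{h_1q},\dots,x_{h_dq}),$$

*where*

$$\gamma_q=\sum_z\Big(\max_l\sqrt{W_q(z\mid h_l)}-\min_l\sqrt{W_q(z\mid h_l)}\Big)^2.$$

*For $d=2$, one may instead take $\gamma_q=1-(\rho_q^{h_1h_2})^2$.*

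*Proof.* For each node of the finite history tree, let $M$ be the harmonic mean of its probabilities under $h_1,\dots,h_d$. At a history $\tau$, the policy's conditional probabilities of issuing $q$ or stopping with action $a$ do not depend on the hypothesis. Homogeneity gives

$$M(\tau)=\sum_qM(\tau q)+\sum_aM(\tau a).$$

Suppose $M(\tau q)>0$. Let $s_l$ be the probability of $\tau q$ under $h_l$, and put $\lambda_l=s_l^{-1}/\sum_{l'}s_{l'}^{-1}$ and $w_l(z)=W_q(z\mid h_l)$. Then

$$M(\tau qz)=M(\tau q)G(z),\qquad G(z)=\Big(\sum_l\frac{\lambda_l}{w_l(z)}\Big)^{-1},$$

where $G(z)=0$ if some $w_l(z)=0$. We claim that $\sum_zG(z)\ge1-\gamma_q$.

Fix $z$. Let $w_-$ and $w_+$ be the smallest and largest $w_l$, and let $A=\sum_l\lambda_lw_l$. If $w_->0$, averaging $w_l+w_-w_+/w_l\le w_-+w_+$ gives the inequality of Shisha & Mond (1967):

$$A-G\le w_-+w_+-\Big(G+\frac{w_-w_+}G\Big)\le(\sqrt{w_+}-\sqrt{w_-})^2.$$

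If $w_-=0$, the final bound follows from $A\le w_+$. Since $\sum_zA(z)=1$, the claim follows. For $d=2$, we have $G=w_1w_2/(\lambda_1w_2+\lambda_2w_1)$. The denominators sum to one over $z$, so Cauchy–Schwarz gives $\sum_zG(z)\ge(\rho_q^{h_1h_2})^2$.

Thus $\sum_zM(\tau qz)\ge(1-\gamma_q)M(\tau q)$, which also holds when $M(\tau q)=0$. Telescoping from the root, where $M=1$, gives

$$1-\sum_a\sum_\tau M(\tau a)\le\sum_q\gamma_q\sum_\tau M(\tau q).$$

Under $h$, the probabilities of the nodes $\tau a$ sum to $P_{ha}$, and those of the nodes $\tau q$ sum to $x_{hq}$. Superadditivity bounds each inner sum above by the corresponding harmonic mean. ∎

**Step 2: soundness.** The action laws and expected counts of a budget-$C$ policy satisfy (1), and Lemma 8 gives (2).

For (3), we repeat the induction of Anonymous (2027). At a history with remaining budget $b$, the continuation action laws under $i$ and $j$ have affinity at least $\beta_{ij}(b)$. Indeed, stopping gives affinity 1. Issuing $q$ gives at least $\rho_q^{ij}\beta_{ij}(b-c_q)\ge\beta_{ij}(b)$, by induction and superadditivity of the geometric mean. Mixing these choices preserves the bound.

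A pre-committed policy also has counts that do not depend on the hypothesis. This proves part 1.

**Step 3: dominance.** The overlap argument of Anonymous (2027) applies to any $P$ satisfying (3). Put $O=\sum_a\min\{p_iP_{ia},p_jP_{ja}\}$. Cauchy–Schwarz gives $p_ip_j\beta_{ij}(C)^2\le O(p_i+p_j-O)$, so $O\ge\omega_{ij}$. The nonnegative numbers $R_i=p_i\sum_aP_{ia}r(a,i)$ therefore satisfy

$$R_i+R_j\ge\delta_{ij}O\ge\delta_{ij}\omega_{ij}.$$

Summing against an optimal fractional matching gives $\sum_iR_i\ge L^\star$. The objective equals $V^\star-\sum_iR_i$, which proves part 2.

**Step 4: exploration with a random deadline.** Let $\pi^{q,z}$ be the Bayes update of $\pi$ after response $z$ to query $q$. For a nonnegative concave function $\Phi$ on distributions over $H$, put

$$g_q(\pi)=\Phi(\pi)-\mathbb E_z\Phi(\pi^{q,z})\ge0.$$

**Lemma 9.** *For each $\pi$, let $y(\pi)\in\mathbb R_{\ge0}^{\mathcal Q}$ satisfy $\sum_qc_qy_q(\pi)\le C$. Some policy spends at most $KC$ on every path and ends with a posterior $\Pi$ satisfying*

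$$\mathbb E\sum_qy_q(\Pi)g_q(\Pi)\le\Phi(p)/K.$$

*If $y$ is constant, this policy is pre-committed.*

*Proof.* First consider a process with no deadline. At posterior $\pi_t$, it issues $q_t$ drawn from $y(\pi_t)/\|y(\pi_t)\|_1$. It ends only if $y(\pi_t)=0$. Let $b_t$ be its spending before round $t$.

Independently draw $T$ uniformly from $[0,KC]$. Our policy follows the process, but stops just before issuing $q_t$ if $b_t\le T<b_t+c_{q_t}$. Given the process's history before $q_t$ is drawn, this event has probability at most

$$\frac{\sum_qc_qy_q(\pi_t)}{KC\,\|y(\pi_t)\|_1}\le\frac1{K\|y(\pi_t)\|_1}.$$

Ending with $y=0$ contributes nothing to the expectation in the lemma. Summing over the rounds of the process gives

$$\mathbb E\sum_qy_q(\Pi)g_q(\Pi)\le\frac1K\,\mathbb E\sum_t\sum_q\frac{y_q(\pi_t)}{\|y(\pi_t)\|_1}g_q(\pi_t).$$

The inner sum is the conditional expected decrease of $\Phi$ in round $t$. These expectations telescope to at most $\Phi(p)$.

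The policy's choices depend on $h$ only through past responses, so $\Pi$ is the conditional law of $h$ given everything observed. If $y$ is constant, the deadline and all queries can be drawn in advance. ∎

**Step 5: information controls disagreement.** Fix $\pi$, and define

$$\overline W_q=\sum_h\pi_hW_q(\cdot\mid h),\qquad e_{qh}=\sum_z\Big(\sqrt{W_q(z\mid h)}-\sqrt{\overline W_q(z)}\Big)^2.$$

For any distribution $\nu$ on $H$, write $x_q(\nu)=\sum_h\nu_hx_{hq}$ and $e_q(\nu)=\sum_h\nu_he_{qh}$. The Euclidean triangle inequality gives

$$1-(\rho_q^{ij})^2\le2(1-\rho_q^{ij})\le(\sqrt{e_{qi}}+\sqrt{e_{qj}})^2.$$

Cauchy–Schwarz gives

$$m(x_{iq},x_{jq})(\sqrt{e_{qi}}+\sqrt{e_{qj}})^2\le2(x_{jq}e_{qi}+x_{iq}e_{qj}).$$

If $i,j$ are independent draws from $\nu$, the factors in each product on the right are independent. Constraint (2) therefore implies

$$\mathbb E_{i,j\sim\nu}\Delta(P_i,P_j)\le4\sum_qx_q(\nu)e_q(\nu).\tag{5}$$

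Now suppose $\Phi(\pi)=\sum_h\phi(\pi_h)$, with $\phi$ concave, and let $B(t',t)=\phi(t)+\phi'(t)(t'-t)-\phi(t')\ge0$. Since $\mathbb E_z\pi^{q,z}=\pi$, Bayes' rule yields

$$g_q(\pi)=\sum_{h:\pi_h>0}\mathbb E_zB(\pi_h^{q,z},\pi_h),\qquad \mathbb E_z\Big(\sqrt{\pi_h^{q,z}}-\sqrt{\pi_h}\Big)^2=\pi_he_{qh}.\tag{6}$$

Applying $\log v\le v-1$ at $v=\sqrt{b/a}$ shows that, for $a\ge0$ and $b>0$,

$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2,\tag{7}$$

with the case $a=0$ following by continuity. For $\phi(t)=-t\log t$, the left side is $B(a,b)$. Thus $\Phi=\operatorname{Ent}$ has $g_q(\pi)\ge e_q(\pi)$.

**Step 6: rounding.** Take an optimal $(P,x)$ for $U_s(C)$, and run Lemma 9 with $\Phi=\operatorname{Ent}$ and $y_q(\pi)=x_q(\pi)$. This exploration is pre-committed when $s=\mathrm{na}$. Afterward, draw $j\sim\Pi$ and play $a\sim P_j$. Let $R$ be the expected regret of this policy, so that $V_s(KC)\ge V^\star-R$.

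Given $\Pi$, the true hypothesis $h$ and the sample $j$ are independent draws from $\Pi$. By (5) and Lemma 9, $\mathbb E\Delta(P_h,P_j)\le\eta$. By homogeneity, this expectation is the discrimination between two laws of $(\Pi,h,j,a)$. One is the actual law. The other draws $a\sim P_h$ and has expected regret $L$.

Apply to both laws the randomization that outputs a coin with success probability $r(a,h)$. This gives

$$(R-L)^2\le\eta\,(R+L)(2-R-L).$$

The right side is at most $\eta$, so $R-L\le\sqrt\eta$, which is (4). It is also at most $2\eta(R-L)+4\eta L$. Solving this quadratic inequality gives $R-L\le2\eta+2\sqrt{\eta L}$. This completes the proof of Theorem 2. ∎

## B Proof of Optimal Local Certification

### B.1 Upper bound

Fix an optimal $(P,x)$ for $U^{(k)}(C)$ and its policies $\sigma_S$. We regard each policy as defined on all histories, stopping with an arbitrary action on those impossible under $S$. The pair $(P,x)$ satisfies (1) and (2), and hence (5).

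**Step 1: a truncated entropy.** Put $\ell=k-1$ and $\phi(t)=t\log(1+1/(\ell t))$, with $\phi(0)=0$. Then

$$\phi''(t)=-\frac1{t(1+\ell t)^2}.$$

The function $\Phi(\pi)=\sum_h\phi(\pi_h)$ is nonnegative and concave. Jensen's inequality gives $\Phi(p)\le\log(1+n/\ell)\le\log(3N)$.

For $0<t\le1/\ell$ and $v\ge0$, Taylor's formula gives

$$B(vt,t)=t\int_1^v\frac{v-\xi}{\xi(1+\ell t\xi)^2}\,d\xi\ \ge\ t\int_1^v\frac{v-\xi}{\xi(1+\xi)^2}\,d\xi=t\Big[v\log\frac{2v}{1+v}-\frac{v-1}2\Big].$$

By (7) with $a=v$ and $b=(1+v)/2$, the bracket is at least

$$\frac{(v-1)^2}{4\big(\sqrt v+\sqrt{(1+v)/2}\big)^2}\ge\frac{(\sqrt v-1)^2}{(2+\sqrt2)^2}\ge\frac{(\sqrt v-1)^2}{12}.$$

Call $h$ *heavy* if $\pi_h>1/\ell$, and *light* otherwise. At most $k-2$ hypotheses are heavy. Let $w$ be the total light mass. If $w>0$, let $\nu$ be $\pi$ conditioned on being light. Equation (6) now gives

$$g_q(\pi)\ge\frac w{12}\,e_q(\nu).$$

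**Step 2: the policy.** Apply Lemma 9 with $y_q(\pi)=x_q(\nu)$, taking $y=0$ when $w=0$. At the final posterior, put $D=\sum_qx_q(\nu)e_q(\nu)$, or $D=0$ if $w=0$. Then

$$\mathbb E[wD]\le12\log(3N)/K.\tag{8}$$

Let $S$ consist of the heavy hypotheses and, if $w>0$, two independent samples $i,j\sim\nu$. Run $\sigma_S$ with fresh queries and play its action. The total cost is at most $(K+1)C$ on every path.

**Step 3: extension beyond the sampled set.** Let $\widetilde P_h$ be the action law of $\sigma_S$ under $h$. For heavy $h$, it equals $P_h$. Condition on the final posterior and on the true $h$ being light. Then $h,i,j$ are independent with law $\nu$.

Apply Lemma 8 to $\sigma_S$ and the triple $(h,i,j)$. Comparing each square root with $\sqrt{\overline W_q(z)}$ gives $\gamma_q\le2(e_{qh}+e_{qi}+e_{qj})$. Whatever the expected count under $h$ may be, the harmonic mean of the three counts is at most $3\min\{x_{iq},x_{jq}\}$. The right side of Lemma 8 is therefore at most

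$$6\sum_q\big(x_{iq}e_{qh}+x_{jq}e_{qi}+x_{iq}e_{qj}\big),$$

whose conditional expectation is $18D$.

For the left side, the harmonic–arithmetic mean inequality gives

$$m(a,b,c)=m\big(m(a,b),m(a,b),c\big)\le\tfrac23m(a,b)+\tfrac13c.$$

The left side is thus at least $\frac23\Delta(\widetilde P_h,P_i)$, and so $\mathbb E\Delta(\widetilde P_h,P_i)\le27D$. Equation (5) gives $\mathbb E\Delta(P_i,P_h)\le4D$. By the triangle inequality and Jensen's inequality,

$$\mathbb E\,\mathrm{TV}(\widetilde P_h,P_h)\le(\sqrt{27}+2)\sqrt D.$$

Now remove the conditioning. Since regrets and $w$ lie in $[0,1]$, equation (8) shows that the policy's value falls short of $U^{(k)}(C)$ by at most

$$(\sqrt{27}+2)\,\mathbb E[w\sqrt D]\le(\sqrt{27}+2)\sqrt{\mathbb E[wD]}\le25\sqrt{\log(3N)/K}.$$

This proves part (a). ∎

### B.2 Lower bound

**Step 1: two locally equivalent channels.** Map each $f\in\{\pm1\}^H$ to the vector of products $\prod_{h\in A}f(h)$, indexed by sets with $1\le|A|\le k$. The uniform average of these vectors is zero. By Carathéodory's theorem, some distribution $\mu$ also gives average zero and has support $\mathcal F$ of size

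$$|\mathcal F|\le\sum_{j=0}^k\binom nj\le(eN)^k.$$

This is the small-sample-space argument of Koller & Megiddo (1994). By Fourier inversion, any $k$ coordinates are independent uniform signs under $\mu$.

Take the uniform prior and the action set $\mathcal F$, with

$$u(f,h)=\frac{f(h)-\bar f}4,\qquad \bar f=\frac1n\sum_hf(h).$$

All regrets lie in $[0,1]$. There is one query, of unit cost. With $\theta=\frac12\min\{1,\sqrt{(\log N)/K}\}$, consider the two channels

$$W'(f\mid h)=\mu(f)\big(1+\theta f(h)\big),\qquad W(f\mid h)=2^{-n}\big(1+\theta f(h)\big).$$

Fix $S$ with $|S|\le k$ and $h\in S$. Under either channel, $f|_S$ has law $2^{-|S|}(1+\theta f(h))$, and the conditional law of $f$ given $f|_S$ does not depend on $h$. Keeping $f|_S$ and resampling the other coordinates converts either channel into the other. They are therefore $k$-equivalent.

**Step 2: one use of $W'$ is valuable.** Playing the observed $f$ earns

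$$\frac1{4n}\sum_h\mathbb E_\mu\big[(1+\theta f(h))(f(h)-\bar f)\big]=\frac\theta4\big(1-\mathbb E_\mu\bar f^{\,2}\big)=\frac\theta4\Big(1-\frac1n\Big).$$

A certificate must report at least this value for $W'$ at budget 1. If it is $k$-local, it must do so for $W$ as well.

**Step 3: $K$ uses of $W$ are not.** With only one query available, it is optimal to use it $T=\lfloor K\rfloor$ times. For independent uniform sign vectors $f_1,\dots,f_T$, put $\Lambda_h=\prod_t(1+\theta f_t(h))$. These variables are independent across $h$, with mean 1 and second moment $(1+\theta^2)^T\le N^{1/4}$. Under $W$,

$$V_{\rm ad}(K)=\frac1{4n}\,\mathbb E\max_{f\in\mathcal F}\sum_h\Lambda_h\big(f(h)-\bar f\big).$$

Let $\Lambda'$ be an independent copy of $\Lambda$. Each sum above has mean zero, so by Jensen's inequality, replacing $\Lambda$ with $\Lambda-\Lambda'$ can only increase the expectation. The differences are independent and symmetric, so we may multiply them by independent uniform signs $\xi_h$.

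Massart's (2000) finite-class inequality states that $\mathbb E_\xi\max_{v\in A}\langle\xi,v\rangle\le\sqrt{2\log|A|}\,\max_{v\in A}\|v\|_2$ for finite $A\subset\mathbb R^n$. We have $|f(h)-\bar f|\le2$ and $\mathbb E\|\Lambda-\Lambda'\|_2^2\le2nN^{1/4}$. Hence

$$V_{\rm ad}(K)\le\frac1{4n}\sqrt{2k\log(eN)}\cdot2\sqrt{2nN^{1/4}}=N^{-3/8}\sqrt{\log(eN)}.$$

For $K\le\sqrt N$ and $N\ge e$, we have $\theta\ge\frac12N^{-1/4}$. The last display is therefore $o(\theta)$ as $N\to\infty$, uniformly in $k$ and $K$. For $N\ge N_0$, Step 2 gives $U(1)-V_{\rm ad}(K)\ge\theta/5$, which proves part (b). ∎

## C Proofs for the Examples

**Proof of Proposition 4.** A deterministic policy tests at most $C$ hypotheses along its all-negative path. It can identify those and at most one other, and this is attainable. Hence $V_{\rm ad}(C)=(C+1)/n$. One query separates any given pair, so every edge weight in both earlier certificates is zero.

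Take an optimal $(P,x)$, and write $U=U_{\rm ad}(C)$ and $w=(1-U)/(n-1)$. For $i\ne j$, constraint (2) gives

$$\Delta(P_i,P_j)\le m(x_{ii},x_{ji})+m(x_{ij},x_{jj})\le2x_{ji}+2x_{ij}.$$

By (1), the average over ordered pairs is at most $4C/(n-1)$.

Now record only whether the action is $i$, $j$, or neither. Averaged over ordered pairs, the laws induced by $P_i$ and $P_j$ are $(U,w,1-U-w)$ and $(w,U,1-U-w)$. Data processing and convexity yield

$$\frac{4C}{n-1}\ge\frac{(U-w)^2}{U+w}\ge U-3w.$$

Substituting for $w$ gives $U\le(4C+3)/(n+2)$. ∎

**Proof of Proposition 7.** Let the hypotheses be the $n$ labeled examples, with uniform prior. A unit-cost query reveals one coordinate, and the utility is 1 for predicting the label correctly and 0 otherwise.

For noisy-parity labels, querying the $d$ relevant coordinates gives $U(d)\ge V_{\rm ad}(d)\ge0.85$ with probability $1-o(1)$.

For random labels, there are at most $(2n)^{\sqrt n}$ complete decision trees of depth $\lfloor\frac12\log_2n\rfloor$. By Hoeffding's inequality, each has accuracy above 0.55 with probability at most $e^{-n/200}$. A union bound gives $V_{\rm ad}(K(n)d)\le0.55$, and hence $U(d)\le0.80$, with probability $1-o(1)$. Comparing $U(d)$ with 0.825 distinguishes the two cases. ∎
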